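# Explicit Matrices with Coherence within a Factor $2^{(\log\log m)^{3+o(1)}}$ of the Random Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abin, Shahrivari and Amini construct sensing matrices whose entries are scaled $p$-th roots of unity by taking traces of algebraic geometry codes. For an $m\times N$ matrix, their coherence bound grows linearly with $\log N$, whereas random matrices achieve $O(\sqrt{\log N/m})$. For every fixed prime $p$ and all $m$ and $N$, we construct matrices over the same alphabet with coherence at most
$$\sqrt{\frac{\log N}{m}}\cdot 2^{O\left((\log\log m)^3\log\log\log m\right)}.$$
Each entry is computable in time polynomial in $\log m$ and $\log N$. In the best published explicit constructions with this dependence on $N$, the extra factor is $2^{(\log m)^{\Omega(1)}}$ when the coherence is polynomially small. The underlying linear codes have bias $\varepsilon$ and rate $\varepsilon^2\,2^{-(\log\log(1/\varepsilon))^{3+o(1)}}$. They come from an expander walk steered by a cascade of trace codes. The improvement is asymptotic and concerns very fat matrices. For $N$ polynomial in $m$, constructions based on the Weil bound remain better.

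**Keywords:** Coherence, compressed sensing, expander graph, small-bias set, sum-rank code, trace mapping.

---

## 1. Introduction

In compressed sensing, a sparse vector $\mathbf x\in\mathbb C^N$ has to be recovered from $m<N$ linear measurements $\mathbf{\Phi x}$. For a matrix with unit-norm columns $\boldsymbol\phi_i$, the simplest certificate of recovery is the coherence
$$\mu(\mathbf\Phi)=\max_{i\ne j}|\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle| .$$
Basis pursuit and orthogonal matching pursuit recover every vector with fewer than $(1+1/\mu)/2$ nonzero entries [2].

Random matrices have $\mu=O(\sqrt{\log N/m})$. This is nearly optimal, since $\mu=\Omega\big(\sqrt{\log N/(m\log m)}\big)$ whenever $2\log N\le m\le N/2$; see [3, 4]. The random bound can be matched deterministically in time polynomial in $N$ [5, 6], which may be exponential in $m$. We call a matrix *explicit* if each entry is computable in time polynomial in $\log m$ and $\log N$.

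Classical algebraic constructions give $\mu=O\big(\log N/(\sqrt m\log m)\big)$; see [4, 7, 8]. Abin, Shahrivari and Amini [1] bound the coherence obtained from the trace of a one-point code on an arbitrary curve. Their bound does not go below this order for any curve (Remark 1). Concatenated Hermitian codes do better in a range of parameters [9]. Sharper estimates for trace codes on certain curves of large genus appear in [10], where they are also found to be inferior to concatenation at small bias.

The strongest known results use expander walks. Write $\tau=\log(1/\varepsilon)$. Ta-Shma [11] reaches coherence $\varepsilon$ with $\varepsilon^{-2}\log N\cdot 2^{\widetilde O(\tau^{2/3})}$ rows. His method was extended to abelian groups in [12] and to arbitrary groups in [13]. Hsieh, Mohanty and Zhang [14] gave a simpler construction with a larger overhead. Cohen and Cohen [15] reduced the overhead by reusing registers according to a Gray code. All these analyses lose a constant factor at each step of the walk, and the overhead remains $2^{\tau^{\Omega(1)}}$. For every fixed prime alphabet, we reduce it to
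$$2^{O(\log^3\tau\,\log\log\tau)} .$$

### 1.1. Road-map

We begin with a code of constant rate and distance and add up its coordinates along a walk on an expander. As in [11], the steps of the walk are read from auxiliary registers. We read the registers in the Gray code order, an idea due to Cohen and Cohen [15].

The difference lies in how the registers are updated. All of them are driven by one stream of field elements $u_1,u_2,\dots$, and each register pairs $u_j$ with $u_{j-d}$ for its own delay $d$. In the Fourier basis, consider the register of largest delay that has a nonzero frequency. It turns the evolution into a product of Hadamard matrices and other unitaries, whatever the remaining registers do. This is the mechanism behind the Golay–Rudin–Shapiro sequences [16], and it avoids the constant loss per step.

A few of the Hadamard matrices degenerate. We bound their total corank using the linearized Reed–Solomon codes of Martínez-Peñas [17]. The resulting loss grows with the size of the register, and large registers are needed to steer the walk. We therefore use a cascade of registers of doubling sizes, in which smaller registers have larger delays. The loss of a large register is incurred only when all the smaller ones have frequency zero, and the expander step compensates for it.

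### 1.2. Outline

Section 2 fixes notation and explains how codes give matrices. Section 3 states the results and gives examples, and Section 4 compares them with earlier bounds. The construction and its analysis are in the appendices.

## 2. Preliminaries

Logarithms are to base 2, and $\|\cdot\|$ denotes the Euclidean or operator norm. For $x\ge0$ put
$$\sigma(x)=\log\log(x+16),\qquad \Lambda(x)=2^{\sigma(x)^3\log\sigma(x)} .$$
The function $\Lambda$ is increasing, and $\Lambda(x)\ge 2^8$.

Let $B=(b_1,\dots,b_n)$ be a list of elements of a nontrivial finite group $G$, with repetitions allowed. Its *bias* is
$$\operatorname{bias}(B)=\max_{\rho}\Big\|\frac1n\sum_{i=1}^n\rho(b_i)\Big\|,$$
where $\rho$ ranges over the nontrivial irreducible unitary representations of $G$. For matrices we only need abelian groups, where $\rho$ is a character.

We use two known facts. The first is the existence of asymptotically good concatenated codes [18]. For every prime $p$ there are $c_p,\delta_p>0$ such that, for every $k$, one can compute in time polynomial in $k$ a generator matrix of an $\mathbb F_p$-linear code of dimension $k$, length at most $c_pk$ and relative distance at least $\delta_p$. The second is the Margulis–Gabber–Galil expander.

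**Theorem 1** ([19, Theorem 8.2]). *Let $M$ be the average of the permutation matrices of the eight maps of $\mathbb Z_\nu^2$ that send $(x,y)$ to*
$$(x\pm2y,\,y),\quad (x\pm(2y+1),\,y),\quad (x,\,y\pm2x),\quad (x,\,y\pm(2x+1)).$$
*On the orthogonal complement of the constant vectors, $M$ has norm at most $5\sqrt2/8<9/10$.*

### 2.1. Matrix Design

**Design 1.** Given a list $B=(b_1,\dots,b_m)$ in $\mathbb F_p^k$, let $\mathbf\Phi$ be the $m\times p^k$ matrix with entries
$$\mathbf\Phi_{j,x}=m^{-1/2}\exp\big(2\pi\mathrm i\,\langle b_j,x\rangle/p\big),\qquad x\in\mathbb F_p^k .$$

This is the exponentiation of codewords used in [1]. The inner product of columns $x$ and $x'$ is the average over $B$ of the character indexed by $x-x'$. Therefore
$$\mu(\mathbf\Phi)=\operatorname{bias}(B).\tag{1}$$

## 3. Main Contribution

We first state a general theorem on reducing bias and then derive the matrices from it.

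**Theorem 2.** *For every $\delta\in(0,1]$ there are constants $C,C'$ with the following property. Let $B$ be a list of length $n$ in a finite group, with $\operatorname{bias}(B)\le1-\delta$. For every $m\ge1$ there is a list $B'$ of length exactly $m$ such that*
$$\operatorname{bias}(B')\le\Lambda(m/n)^{C}\sqrt{n/m}.\tag{2}$$
*In particular, for $0<\varepsilon<1$, bias at most $\varepsilon$ is attained with*
$$m=\big\lceil n\,\varepsilon^{-2}\Lambda(1/\varepsilon)^{C'}\big\rceil.\tag{3}$$
*Each entry of $B'$ is a product of entries of $B$. For fixed $\delta$, the indices of the factors are computable in time polynomial in $\log m$ and $\log n$.*

The proof is given in Appendix C.

**Theorem 3.** *For every prime $p$ there is a constant $C_p$ such that, for all $m\ge1$ and $N\ge2$, there is an explicit $m\times N$ matrix $\mathbf\Phi$ whose entries are $p$-th roots of unity divided by $\sqrt m$, and*
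$$\mu(\mathbf\Phi)\le\Lambda(m)^{C_p}\sqrt{\frac{\log N}{m}} .\tag{4}$$

*Proof.* Let $k=\lceil\log_pN\rceil$ and take the generator matrix from Section 2. Let $B$ list all $p$ scalar multiples of each of its columns, so that $B$ has length $n\le pc_pk$.

Fix $x\ne0$. The character indexed by $x$, averaged over the multiples of a column $b$, equals $1$ if $\langle b,x\rangle=0$ and equals $0$ otherwise. Hence $\operatorname{bias}(B)\le1-\delta_p$.

Apply Theorem 2 and then Design 1, and keep the first $N$ columns. Equations (1) and (2) give (4), since $n=O_p(\log N)$ and $\Lambda(m/n)\le\Lambda(m)$. Computing an entry requires the generator matrix, one entry of $B'$ and one inner product in $\mathbb F_p^k$. So the matrix is explicit. □

**Remark 1.** Consider a curve of genus $g$ over $\mathbb F_Q$, with $m$ evaluation points and the divisor $rP_\infty$, where $r\ge2$. By Serre's inequality $m\le Q+1+g\lfloor2\sqrt Q\rfloor$, the coherence bound of [1, Theorem 4] is at least
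$$\frac{p(p-1)(2g+r-1)\lfloor2\sqrt Q\rfloor}{4m}.$$
If $g\lfloor2\sqrt Q\rfloor\ge m/2$, this is at least $1/2$. Otherwise $Q+1\ge m/2$. The matrix has $N\le Q^{r+1}$ columns, so the expression is then $\Omega\big(\log N/(\sqrt m\log m)\big)$. Consequently, for large $m$, the bound (4) is smaller than the bound of [1] for every curve whenever
$$\Lambda(m)^{3C_p}\le\log N\le m/\Lambda(m)^{3C_p}.$$

### 3.1. Examples

**Codes with Large Minimum Distance**

*Example 1.* Apply (3) to the list in the proof of Theorem 3. By character orthogonality, for $x\neq0$ the word $(\langle b,x\rangle)_{b\in B'}$ takes each value at most $(1+(p-1)\varepsilon)m/p$ times. Together with the all-one word, these words span a linear code over $\mathbb F_p$ of dimension $k+1$ with
$$d_{\min}\ge\Big(1-\frac1p\Big)(1-\varepsilon)m,\qquad m\le k\,\varepsilon^{-2}\Lambda(1/\varepsilon)^{O_p(1)} .$$

**Very Fat Matrices**

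*Example 2.* Let $\log N=m^\alpha$ with $0<\alpha<1$ fixed. Theorem 3 gives
$$\mu\le m^{-(1-\alpha)/2}\,2^{(\log\log m)^{3+o(1)}}.$$
By the lower bound in Section 1, this is optimal up to the last factor. The bound of [1] is at least $m^{\alpha-1/2-o(1)}$ for $\alpha\le1/2$, and it does not tend to zero for $\alpha>1/2$.

**Other Groups**

*Example 3.* For every sufficiently large prime $N$, the construction of [20] gives a list in $\mathbb Z_N$ of bias at most $1/2$ and length $n=O\big(\log N\,(\log^*N)^{13\log^*N}\big)$. Theorem 2 then selects $n\varepsilon^{-2}\Lambda(1/\varepsilon)^{O(1)}$ rows of the $N\times N$ Fourier matrix, possibly with repetitions, that form a matrix of coherence at most $\varepsilon$.

*Example 4.* In an arbitrary finite group, a generating list of length $n$ and bias at most $1/2$ yields one of bias at most $\varepsilon$ and length $n\varepsilon^{-2}\Lambda(1/\varepsilon)^{O(1)}$. This sharpens the bound $O(n\varepsilon^{-2-o(1)})$ of [13].

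## 4. Comparison with Known Bounds

Table 1 lists the number of rows sufficient for coherence $\varepsilon$ with $p=2$. Here $k=\log N$ and $\tau=\log(1/\varepsilon)$.

**Table 1: Number of rows**

| Construction | Rows |
|---|---|
| Polynomials and the Weil bound [4, 7, 8] | $O\big(k^2\varepsilon^{-2}/\log^2(k/\varepsilon)\big)$ |
| Trace of Hermitian codes [10] | $O\big((k\varepsilon^{-4})^{3/2}\big)$ |
| Concatenated Hermitian codes [9], in a range of $\varepsilon$ | $O\big((k\varepsilon^{-2}/\tau)^{5/4}\big)$ |
| Free expander walks [14] | $k\varepsilon^{-2}\,2^{O(\tau/\sqrt{\log\tau})}$ |
| Wide replacement product [11] | $k\varepsilon^{-2}\,2^{\widetilde O(\tau^{2/3})}$ |
| Gray code schedule [15] | fewer than [11], with overhead still $2^{\tau^{\Omega(1)}}$ |
| **This paper** | $k\varepsilon^{-2}\,2^{O(\log^3\tau\log\log\tau)}$ |
| Random (not explicit) | $O(k\varepsilon^{-2})$ |

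The constants in our construction are large. We make no claim about practical matrix sizes and report no simulations.

## 5. Conclusion

Over every fixed prime alphabet, we obtained explicit matrices of all sizes whose coherence exceeds the random bound by a factor of at most $2^{O((\log\log m)^3\log\log\log m)}$. Whether this factor can be made polylogarithmic or constant remains open. The result does not improve the Weil bound when $N$ is polynomial in $m$.

## Appendix A. Expander Moves and Trace Kernels

Fix $B$ and $\delta$ as in Theorem 2, and a nontrivial irreducible representation $\rho$. Implied constants in the appendices depend only on $\delta$.

Let $V=\mathbb Z_\nu^2$ with $\nu=\lceil\sqrt n\,\rceil$, so that $n\le|V|\le4n$. Pad $B$ with identity elements to a list $(b_v)_{v\in V}$. This list has bias at most $1-\delta/4$.

A string of six bits selects two of the eight permutations in Theorem 1, say $\pi$ and $\pi'$. It defines the following *move* on $V\times G$:
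$$(v,g)\longmapsto\big(\pi'(\pi(v)),\;b_{\pi(v)}\,g\big).$$
A bit string $z$ whose length is a multiple of six acts by successive moves.

On $\mathcal V=\mathbb C^V\otimes\mathbb C^{\dim\rho}$, let $\Delta=\bigoplus_v\rho(b_v)$. Associate to one move the unitary $\pi'\Delta\pi$, and let $U_z$ be the product of the unitaries of the moves in $z$. If $z$ takes $(v,g)$ to $(v',g')$, then
$$U_z\big(\mathbf e_v\otimes\rho(g)x\big)=\mathbf e_{v'}\otimes\rho(g')x\qquad\text{for all }x.\tag{A.1}$$

**Lemma 1.** *Put $c=6\lceil400/\delta\rceil$. If $z$ is a uniformly random string of $ch$ bits, then $\|\mathbb E\,U_z\|\le2^{-h}$.*

*Proof.* This is the standard expander estimate. For one move, the average is $M\Delta M$. Let $J$ be the projection of $\mathbb C^V$ onto the constants. By Theorem 1, $M=\frac1{10}J+\frac9{10}M'$ with $\|M'\|\le1$. Since $\|J\Delta J\|\le1-\delta/4$, we get $\|M\Delta M\|\le1-\delta/400$. The $ch/6$ moves are independent, so $\|\mathbb E\,U_z\|\le \mathrm e^{-h}$. □

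Next fix an integer $s\ge2$ and put
$$\ell=2^{s+1},\qquad q=\ell^c,\qquad \psi(x)=(-1)^{\mathrm{Tr}_{\mathbb F_q/\mathbb F_2}(x)} .$$
These fields are auxiliary and do not depend on $G$. Let $\gamma$ generate $\mathbb F_q^*$. For $1\le j\le2^s$, $r\ge1$ and $\xi\in\mathbb F_q^r$, define
$$\Theta_{r,j}(u)=\Big(\gamma^{\,j(\ell^h-1)/(\ell-1)}\,u^{\ell^h}\Big)_{0\le h<r}\in\mathbb F_q^r,\qquad L_{\xi,j}(u)=\xi\cdot\Theta_{r,j}(u).$$
Each $L_{\xi,j}$ is an $\mathbb F_\ell$-linear map of $\mathbb F_q$. The next lemma is the distance property of linearized Reed–Solomon codes [17]. We include a proof.

**Lemma 2.** *If $\xi\in\mathbb F_q^r$ is nonzero, then $\prod_{j=1}^{2^s}|\ker L_{\xi,j}|\le\ell^{\,r-1}$.*

*Proof.* The roots of $P(x)=\sum_{h<r}\xi_hx^{\ell^h}$ in $\overline{\mathbb F}_q$ form an $\mathbb F_\ell$-space of dimension at most $r-1$. Choose $\theta_j$ with $\theta_j^{\ell-1}=\gamma^j$. Then $P(\theta_ju)=\theta_jL_{\xi,j}(u)$, so $\theta_j\ker L_{\xi,j}$ lies in this root space.

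The $\mathbb F_\ell$-linear map $x\mapsto x^q$ acts on $\theta_j\mathbb F_q$ as the scalar $\gamma^{j(q-1)/(\ell-1)}\in\mathbb F_\ell$. These scalars are distinct because $2^s\le\ell-1$. Hence the sum of the spaces $\theta_j\ker L_{\xi,j}$ is direct, and their dimensions add up to at most $r-1$. □

## Appendix B. Window Operators

Let $I=(j_0,j_1]$ be a nonempty interval of integers, and let $\mathcal K$ be a finite-dimensional Hilbert space. A *function of depth $d$ on $I$* assigns an operator $F(u)$ on $\mathcal K$ to each string $u=(u_j)_{j_0-d<j\le j_1}$ over $\mathbb F_q$.

Write $u^{[j]}=(u_{j-d+1},\dots,u_j)$ for the window at time $j$. On maps $f:\mathbb F_q^d\to\mathcal K$, with $\|f\|^2=\sum_w\|f(w)\|^2$, define
$$(T_d[F]f)(w)=q^{-|I|/2}\sum_{u:\;u^{[j_1]}=w}F(u)\,f\big(u^{[j_0]}\big).$$

Suppose that $F_1$ and $F_2$ have depth $d$ on consecutive intervals, and that $Z$ is a fixed operator on $\mathcal K$. Summing over the window at the common endpoint gives
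$$T_d[F_2ZF_1]=T_d[F_2]\,Z\,T_d[F_1].\tag{B.1}$$

A *twist* is a scalar function $\omega(u)=\prod_j\omega_j(u_j)$ with $|\omega_j|=1$. Put
$$\|F\|_{(d)}=\sup_{\omega}\|T_d[\omega F]\| .$$

**Lemma 3.** *A function $F$ of depth $d$, regarded as a function of depth $d+1$, satisfies $\|F\|_{(d+1)}\le\sqrt q\,\|F\|_{(d)}$.*

*Proof.* Let $\tilde f=T_{d+1}[\omega F]f$. The symbol $u_{j_0-d}$ occurs neither in $F$ nor in the final window. We sum it out by setting
$$f'=\sum_{x\in\mathbb F_q}\omega_{j_0-d}(x)f(x,\cdot),$$
so that $\|f'\|\le\sqrt q\,\|f\|$. The first argument of $\tilde f$ is $u_{j_1-d}$. For every $\eta\in\mathbb F_q$,
$$\sum_{x\in\mathbb F_q}\psi(\eta x)\tilde f(x,\cdot)=T_d[\omega^\eta F]f',\qquad \omega^\eta(u)=\psi(\eta u_{j_1-d})\prod_{j>j_0-d}\omega_j(u_j).$$
Each $\omega^\eta$ is a twist. By Parseval's identity,
$$\|\tilde f\|^2=\frac1q\sum_\eta\|T_d[\omega^\eta F]f'\|^2\le q\,\|F\|_{(d)}^2\|f\|^2 .\qquad\square$$

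**Lemma 4.** *Let $d\ge1$ and $F=F_{j_1}\cdots F_{j_0+1}$, where*
$$F_j(u)=\psi\big(u_jL_j(u_{j-d})\big)\,W_j(u_{j-d+1},\dots,u_j).$$
*Suppose that each $L_j:\mathbb F_q\to\mathbb F_q$ is additive and that each $W_j$ takes unitary values. Then $\|F\|_{(d)}\le\prod_{j\in I}|\ker L_j|^{1/2}$.*

*Proof.* Twist factors with $j\in I$ can be absorbed into $W_j$. Those with $j\le j_0$ act as a diagonal unitary on the input. By (B.1), it therefore suffices to bound a single step.

A single step first replaces the oldest symbol $x'=u_{j-d}$ by the new symbol $x=u_j$, using the matrix
$$H=q^{-1/2}\big(\psi(xL_j(x'))\big)_{x,x'}.$$
It then reorders the symbols and applies $W_j$. This second operation is unitary, because $W_j$ depends only on the new window.

The $(x',x'')$ entry of $H^*H$ is $1$ if $L_j(x')=L_j(x'')$ and $0$ otherwise. Thus $\|H\|^2=|\ker L_j|$. □

## Appendix C. Proof of Theorem 2

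### C.1. The construction

Keep $c,s,\ell,q$ from Appendix A. Let $A$ be the least positive integer with $2^A\ge4csA$. Then $A\ge2$ and $2^A=O(s\log s)$.

There are $s$ *levels*. Level $i\in\{1,\dots,s\}$ consists of $A$ registers
$$y_{i,a}\in\mathbb F_q^{2^a},\qquad 0\le a<A .$$
Register $y_{i,a}$ has *delay* $iA-a$. The delays are therefore exactly $1,\dots,sA$. We identify the contents of $y_{i,a}$ with strings of $c\,2^a\log\ell$ bits.

**Design 2.** Let $1\le t\le2^s$. A *seed* consists of a vertex $v\in V$, initial contents for all registers, and symbols $u_{1-sA},\dots,u_t\in\mathbb F_q$. Start with $g$ equal to the identity. For $j=1,\dots,t$, do the following.

1. *Update.* Add $u_j\,\Theta_{2^a,j}(u_{j-(iA-a)})$ to $y_{i,a}$, for all $i$ and $a$.
2. *Read.* If $j<t$, let $2^{i-1}$ be the largest power of two dividing $j$. Apply to $(v,g)$ the moves given by $y_{i,0},\dots,y_{i,A-1}$, in that order.

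Let $B_t$ be the list of the final values of $g$ over all seeds.

The list $B_t$ has length $Dq^t$, where
$$D=|V|\,q^{s(2^A-1)+sA},\qquad n\le D\le n\,2^{O(s^3\log s)} .\tag{C.1}$$

For $0\le i\le s$, put $K_i=q^{2Ai}\ell^{\,2^{A-2}}$. The choice of $A$ gives $2csA\le2^{A-1}$, and hence
$$q\le\ell^{\,2^{A-2}}\le K_i\le\ell^{\,2^A-1}.\tag{C.2}$$

**Proposition 1.** *For $1\le t\le 2^s$, we have $\operatorname{bias}(B_t)\le K_s\,q^{-t/2}$.*

### C.2. Proof of Proposition 1

An *$i$-block* is a nonempty interval of the form $(h2^i,(h+1)2^i]\cap[1,t]$. Its operations are its updates and the reads lying between two of those updates. All these reads are of level at most $i$. For $i\geq1$, an $i$-block is either a single $(i-1)$-block, or two $(i-1)$-blocks separated by one read of level $i$.

Let $Y_i$ be the set of possible contents of level $i$, and put
$$\mathcal K_i=\mathbb C^{Y_1}\otimes\dots\otimes\mathbb C^{Y_i}\otimes\mathcal V.$$
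For fixed symbols $u$, an update acts on $\mathcal K_i$ by translating the registers. A read of level at most $i$ applies $U_z$ to $\mathcal V$, where $z$ is the content of that level. Both operations are unitary, and the operator of a read does not depend on $u$.

For a block $I$ whose reads have level at most $i$, let $X_I^i(u)$ be the product of its operations on $\mathcal K_i$. This is a function of depth $iA$ on $I$. We prove by induction on $i$ that
$$\|X^i_I\|_{(iA)}\le K_i\qquad\text{for every $i$-block }I.\tag{C.3}$$

For $i=0$, the block has one element and $X_I^0$ is the identity. Its norm is at most $\sqrt q\le K_0$. Now let $i\ge1$.

**Step 1: one half of the block.** Let $I'$ be an $(i-1)$-block. The characters of $Y_i$ are indexed by $\xi=(\xi_0,\dots,\xi_{A-1})$ with $\xi_a\in\mathbb F_q^{2^a}$. Level $i$ is not read inside $I'$, so $X^i_{I'}(u)$ is block diagonal in this character basis. The block indexed by $\xi$ is
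$$F_\xi(u)=X^{i-1}_{I'}(u)\prod_{j\in I'}\prod_{a=0}^{A-1}\psi\big(u_jL_{\xi_a,j}(u_{j-(iA-a)})\big).$$

Define the *type* of $\xi$ to be the least $a$ with $\xi_a\ne0$, and to be $A$ if $\xi=0$. Put
$$\beta_a=\ell^{(2^a-1)/2}\quad(a<A),\qquad \beta_A=K_{i-1}.$$
By (C.2),
$$\beta_a\le K_{i-1}\quad\text{and}\quad \beta_a\le\ell^{\,2^a-1}\qquad(0\le a\le A).\tag{C.4}$$

Suppose that $\xi$ has type $a<A$, and let $d=iA-a$. Every other register that contributes to $F_\xi$ has delay less than $d$. Thus $F_\xi$ has the form required by Lemma 4, with $L_j=L_{\xi_a,j}$. The other updates and all reads are absorbed into the unitaries $W_j$. Lemmas 4 and 2 give $\|F_\xi\|_{(d)}\le \beta_a$.

If $\xi=0$, the induction hypothesis gives $\|F_\xi\|_{((i-1)A)}\le \beta_A$.

In both cases, at most $A$ applications of Lemma 3 show that $\|F_\xi\|_{(iA)}\le q^{A/2}\beta_a$, where $a$ is the type of $\xi$.

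Let $P_a$ be the projection onto the characters of type $a$. For every twist $\omega$, the operator $T'=T_{iA}[\omega X^i_{I'}]$ commutes with $P_a$, and
$$\|T'P_a\|\le q^{A/2}\beta_a.\tag{C.5}$$
If $I=I'$, this already proves (C.3).

**Step 2: the read in the middle.** Let $Z$ be the operator of a read of level $i$. When that level contains $(y_0,\dots,y_{A-1})$, it applies $U_{y_{A-1}}\cdots U_{y_0}$ to $\mathcal V$.

The projection $\Pi_b=\sum_{a\ge b}P_a$ is the averaging operator over $y_0,\dots,y_{b-1}$. On its range, and for fixed $y_b,\dots,y_{A-1}$, the operator $\Pi_bZ\Pi_b$ acts on $\mathcal V$ as
$$U_{y_{A-1}}\cdots U_{y_b}\;\mathbb E\big[U_{y_{b-1}}\cdots U_{y_0}\big].$$
The averaged registers hold $c(2^b-1)\log\ell$ bits in total. Lemma 1 therefore gives $\|\Pi_bZ\Pi_b\|\le\ell^{-(2^b-1)}$. Taking $b=\min(a,a')$ and using (C.4), we obtain
$$\|P_aZP_{a'}\|\le1/\beta_{\min(a,a')}.\tag{C.6}$$

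**Step 3: joining the halves.** Every twist on $I$ factors into twists on its two halves. By (B.1), $T_{iA}[\omega X_I^i]=T''ZT'$, where both $T'$ and $T''$ satisfy (C.5). From (C.4)–(C.6),
$$\|T''ZT'\|\le\sum_{a,a'=0}^{A}\|T''P_a\|\,\|P_aZP_{a'}\|\,\|P_{a'}T'\|\le q^A\sum_{a,a'=0}^A \beta_{\max(a,a')}\le(A+1)^2q^AK_{i-1}.$$
Since $(A+1)^2\le4^A\le q^A$, the right-hand side is at most $K_i$. This proves (C.3).

**Step 4: the bias.** The interval $[1,t]$ is an $s$-block. Let $E$ map $x\in\mathbb C^{\dim\rho}$ to the vector whose component is $x$ at every choice of window, register contents and vertex. There are $D$ such choices, so $\|E\|=\sqrt D$. Expanding the definitions and using (A.1) gives
$$\sum_{g\in B_t}\rho(g)=q^{t/2}\,E^*\,T_{sA}\big[X^s_{[1,t]}\big]\,E .$$
By (C.3), this has norm at most $DK_sq^{t/2}$. Dividing by the length $Dq^t$ proves the proposition. □

### C.3. Lists of every length

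Given $m$, take $s=\lceil\sigma(m/n)\rceil$. Then $q^{2^s}>m/n\ge m/D$, so we can write
$$m=m_0+\sum_{t=1}^{2^s-1}h_t\,Dq^t,\qquad0\le m_0<Dq,\quad0\le h_t<q .$$
Let $B'$ consist of $h_t$ copies of $B_t$ for each $t$, together with $m_0$ identity elements.

We have $m_0\le\min(m,Dq)\le\sqrt{Dqm}$. If $h_t\neq0$, then $Dq^t\le m$, and so $Dq^{t/2}\le\sqrt{Dm}$. Applying Proposition 1 and summing a geometric series,
$$\Big\|\sum_{g\in B'}\rho(g)\Big\|\le m_0+\sum_th_tK_sDq^{t/2}\le3qK_s\sqrt{Dm}.$$
By (C.1) and (C.2),
$$3qK_s\sqrt{D/n}=2^{O(s^3\log s)}=\Lambda(m/n)^{O(1)}.$$
This proves (2).

For $m$ as in (3) with $C'\ge2$, we have $\sigma(m/n)\le\sigma(1/\varepsilon)+\log C'+O(1)$. Hence
$$\log\Lambda(m/n)=O(\log^4C')\cdot\log\Lambda(1/\varepsilon).$$
If $C'$ is large enough in terms of $C$, then $\Lambda(m/n)^{2C}\le\Lambda(1/\varepsilon)^{C'}$, and (2) gives bias at most $\varepsilon$.

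Finally, $2^s=O(\log(m+16))$ and $q=2^{c(s+1)}$ are polynomial in $\log m$. So $\mathbb F_q$ and $\gamma$ can be found by exhaustive search. An index into $B'$ specifies either an identity element or a value of $t$ together with a seed. Design 2 then runs for at most $2^s$ rounds. Each round uses a number of field operations and moves that is polynomial in $s$, and each move is arithmetic modulo $\nu$. This gives the stated running time and completes the proof of Theorem 2. □
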